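# Sharp Reconstruction Thresholds for Collective Inference on Separated Markov Models with Random Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $M$ sample paths are drawn from a Markov chain, and an observer learns only how many of them output each of $k$ symbols at each time. Sheldon, Elmohamed and Kozen proposed an NP-hard integer program and a linear program for reconstructing the paths. We ask when these programs find the *true* paths. Our results are asymptotic. They concern layered chains of entropy rate $h$ in which paths that separate rarely meet again, with a random output map, a long horizon, and $M$ proportional to $k$.

Let $H_m$ be the entropy of the counts of $m$ uniform symbols. The integer program recovers almost all transitions when $h$ is below $H_M/M$, and above this value no method recovers a constant fraction. The linear program recovers almost all transitions when $h$ is below $H_M-H_{M-1}$. Above that value it has a solution, at least as probable as the truth, that misses every true state, and no polynomial of degree $M$ in the output map separates the counts from noise. For large populations with staggered decisions and known initial states, a polynomial-time algorithm reaches $H_M/M$.

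## 1 Introduction

The Viterbi algorithm decodes one hidden path from its outputs. Motivated by bird migration, Sheldon, Elmohamed and Kozen [1] asked how to decode many paths when their outputs are pooled at each time step. Their *multiple path problem* seeks the most probable collection of paths that explains the counts, and is NP-hard. Their *fractional path problem* allows paths to be split, and is a linear program (LP).

Both problems return a likely explanation of the data, but an ecologist wants to know whether that explanation is what happened. How large a population can be followed from counts alone? How much is lost by using the LP, and could another efficient method do better?

We study these questions for chains whose paths rarely reconverge, when every state at every time receives an independent random output symbol. The answers depend on the chain only through its entropy rate $h$. The threshold for the integer program is the *average* entropy that a path contributes to the counts, $H_M/M$. The threshold for the LP is the *marginal* entropy contributed by the last path, $H_M-H_{M-1}$. For large $k$ and then small $h$, the corresponding population sizes are about

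$$\frac{k\log(1/h)}{2h}\qquad\text{and}\qquad\frac{k}{2h}.$$

Section 2 states the assumptions and places the two programs at the ends of a family of LPs. Section 3 proves recovery below the threshold of each LP, including exact recovery by the fractional path problem when the first and last states are known. It also constructs false solutions above the threshold for the smaller LPs. Section 4 proves the information limit, gives evidence that the gap is computationally hard, and closes the gap in a special case. Section 5 evaluates the thresholds.

We briefly discuss earlier work. Research following [1] developed collective graphical models [2], inference algorithms [3, 4], and estimators of transition probabilities [5]. We know of no threshold for recovering the realized paths in that literature. The closest results concern lists of independent random words rather than paths of a chain. There, $H_M$ is the sum capacity of the channel of Chang and Wolf [6]. For binary words and fixed $M$, the value $H_M-H_{M-1}$ is Kaibel's threshold for $M$ vertices of a random 0/1-polytope to span a face [7]. In our setting the candidates overlap and have unequal probabilities, and $M$ and $k$ may grow.

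Several techniques are borrowed. Counting detours goes back to the analysis of convolutional codes [8]. All-or-nothing transitions are known in sparse regression [9]. The conditional low-degree method, with its split into small and large overlaps, is from [10, 11]. Cancelling staggered signals in order is an idea from wireless communication [12].

## 2 Preliminaries

### 2.1 Data Model and Notation

The state set $V$ consists of a start state $s$ and disjoint layers $V_1,\dots,V_T$. Transitions go from each layer to the next. A path has probability $\lambda(\mathbf y)=\prod_{t=1}^T p(y_{t-1},y_t)$, where $y_0=s$. Edge costs are $c(u,v)=-\log p(u,v)$. For a matrix $\mathbf Z$ whose rows are paths, $\lambda(\mathbf Z)$ is the product over rows and $c(\mathbf Z)=-\log\lambda(\mathbf Z)$.

The output symbols $\sigma(v)$ are independent and uniform on an alphabet $\Sigma$ of size $k\ge2$. Independently, $M$ *true paths* $\mathbf Y=(y_{it})$ are drawn from $\lambda$. The observer knows the chain, the map $\sigma$, and the counts $N_t(\alpha)=|\{i:\sigma(y_{it})=\alpha\}|$.

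We consider a sequence of instances indexed by an integer $L\to\infty$. The following assumptions hold throughout, with constants $h>0$ and $A$.

**(A1) Separation.** If $Y,Y'$ are independent sample paths, then $\Pr[Y'_t=Y_t]\le e^{-L}$ for $t\ge1$. If $Y'$ copies $Y$ through time $t$ and then continues independently, then for $t'>t$,
$$\Pr[Y'_{t+1}\ne Y_{t+1},\ Y'_{t'}=Y_{t'}]\le e^{-L}.$$

**(A2) Entropy rate.** For some $\epsilon_L\to0$, with probability $1-o(1/M)$ a sample path satisfies
$$\Big|\sum_{j=t}^{t'-1}c(Y_j,Y_{j+1})-h(t'-t)\Big|\le\epsilon_L(t'-t+L)\quad\text{for all }1\le t<t'\le T.$$

**(A3) Sizes.** $1/A\le M/k\le A$, $\ \log(MT)=o(L)$, and $\log|V|=o(T)$.

One example is the stationary non-backtracking walk on a $d$-regular graph with $n$ vertices and girth $\Theta(\log n)$, for fixed $d\ge3$. Here $h=\log(d-1)$ and $L=\Theta(\log n)$, and we may take any $M,T\le n^{o(1)}$ with $T\gg\log n$. Another is any fixed irreducible chain of positive entropy rate, with its state enlarged to record the last $\Theta(L)$ positions.

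Assumption (A1) forces $L\le\log|V|$. Call a path *typical* if it satisfies the inequalities in (A2) and $c(s,Y_1)\le2\log|V|$. The extra condition fails with probability at most $1/|V|=o(1/M)$. A typical path has cost $hT+o(T)$.

We write "whp" for "with probability $1-o(1)$". We fix a margin $\gamma>0$, and $\epsilon$ denotes a sufficiently small constant, always below $\min(h,\gamma/2,1/12)$. Constants in $O(\cdot)$ depend only on $A,h,\gamma$.

### 2.2 From the Linear Program to the Integer Program

Let $q_t(\alpha_1,\dots,\alpha_j)$ be the probability of obtaining this sequence in $j$ draws without replacement from the $M$ symbols observed at time $t$. For $1\le r\le M$, consider the following problem over distributions $\pi$ on $r\times T$ matrices of paths, where $\mathbf Z_t$ denotes column $t$:

$$\text{(RELAX}_r)\qquad\min\ E_\pi[c(\mathbf Z)]\quad\text{s.t.}\quad\Pr_\pi[\sigma(\mathbf Z_t)=\boldsymbol\alpha]=q_t(\boldsymbol\alpha)\ \text{ for all }t\text{ and }\boldsymbol\alpha\in\Sigma^r.$$

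This is the fractional path problem for $r$ copies of the chain, so it is an LP of size $|V|^{O(r)}$ [1]. For $r=1$ it is the original fractional path problem. For $r=M$ it is equivalent to the multiple path problem: every matrix in the support must reproduce the counts, and any such matrix gives a feasible $\pi$ when its rows are randomly permuted.

The *true solution* $\pi^*$ draws $r$ rows of $\mathbf Y$ without replacement. We call a feasible solution *competitive* if it costs no more than $\pi^*$. Every optimal solution is competitive.

A random row of $\mathbf Z\sim\pi$ defines a unit flow $x$ on the trellis. Let $x^*$ be the flow of $\pi^*$. We measure success by the fraction of transitions recovered,
$$\operatorname{ov}(x)=\frac1{T-1}\sum_{t=1}^{T-1}\sum_{u,v}\min\big(x^t_{uv},\,x^{*t}_{uv}\big)\in[0,1].$$

Let $P_m$ be the multinomial law of the counts of $m$ uniform symbols, and $H_m$ its entropy. With $B_m\sim\mathrm{Bin}(m,1/k)$ we have $H_m=m\log k-\log m!+kE\log B_m!$. Define
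$$\Delta_m=H_m-H_{m-1}=\log\frac km+E\log(1+B_{m-1}),\qquad C_r=\frac{H_M-H_{M-r}}r.\tag1$$
The quantity $\Delta_m$ is the mutual information between one of $m$ symbols and their counts. It is nonnegative, and nonincreasing in $m$ by data processing. Since $E\log(1+B_{m-1})$ increases with $m$, we obtain
$$C_1\le C_2\le\dots\le C_M,\qquad C_r\le C_1+\log\frac M{M-r+1}.\tag2$$

### 2.3 Runs and Their Information

Let $\mathbf Y$ be any matrix of at most $M$ paths. A *link* is a pair $(u,v)$, where $v$ is a state of $\mathbf Y$ and $u$ is either $s$ or an earlier state of $\mathbf Y$. Its *weight* is the probability that the chain started at $u$ visits $v$. If $u\neq s$ and $v$ lie on the same row, we also require the first step to leave that row. Call $\mathbf Y$ *regular* if its paths are typical and disjoint, and all link weights are at most $e^{-L/2}$.

A *run* of a path $\mathbf z$ is a maximal time interval during which it follows one row of $\mathbf Y$. For a matrix $\mathbf Z$, let $J$ be the total number of runs of its rows. Let $O$ be the set of states of $\mathbf Y$ that it visits, and $\ell=|O|$.

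**Lemma 1.** *(a) Up to $M$ independent sample paths are disjoint and have all link weights at most $e^{-L/2}$, except with probability $3M^2T^2e^{-L/2}$. In particular, the true paths are regular whp.*

*(b) If $\mathbf Y$ is regular and $\mathbf Z$ consists of at most $M$ independent sample paths, then for large $L$,*
$$E\big[e^{(h-\epsilon)\ell+JL/4}\big]\le2,\qquad\text{and hence}\qquad E\big[e^{(h-\epsilon)\ell+JL/8};\ J\ge1\big]\le2e^{-L/8}.\tag3$$

*Proof.* By (A1), each of the at most $2M^2T^2$ links has expected weight at most $e^{-L}$, and two given paths meet with probability at most $Te^{-L}$. Markov's inequality gives (a).

For (b), first let $\mathbf Z$ have one row, and specify its list of runs. Each run is entered through a link, from $s$ or from the end of the previous run. By the Markov property and typicality, a run of $n$ states contributes a factor of at most
$$e^{-L/2}\,e^{-h(n-1)+\epsilon_L(n-1+L)}\le e^{-(h-\epsilon)n-L/3}$$
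to the probability of the list. There are at most $(MT^2)^J$ lists with $J$ runs. The first expectation is therefore at most $\sum_{J\ge0}(MT^2e^{-L/12})^J\le1+1/(2M)$. Over several rows $J$ is additive and $\ell$ is subadditive, and $(1+1/(2M))^M\le2$. ∎

Now let $\mathbf Y$ be the true paths, assumed disjoint. For a set $O$ of true states, write $O_t=O\cap V_t$, and let $J(O)$ be the number of maximal intervals of true paths that make up $O$. The *information* in $O$ is
$$\iota(O)=\sum_t\log\big(k^{|O_t|}q_t(\sigma(O_t))\big).$$

**Lemma 2.** *There is a constant $\kappa=\kappa(\epsilon,A)>0$ such that, given disjoint true paths, with probability at least $1-e^{-\kappa L}$ every set $O$ of true states satisfies*
$$\Big|\iota(O)-\sum_t|O_t|\,C_{|O_t|}\Big|\le\epsilon\big(|O|+J(O)L\big).$$

The proof is in the appendix. By (2), if every $|O_t|\le r$, the conclusion implies
$$\iota(O)\le(C_r+\epsilon)|O|+\epsilon J(O)L.\tag4$$

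So following a true path costs $h$ per step and earns at most $C_r$. The next lemma sums this over all candidates. For a matrix with $r$ rows, let $w(\mathbf Z)=\prod_tk^rq_t(\sigma(\mathbf Z_t))$.

**Lemma 3.** *For any $r\le M$, whp*
$$\sum_{\mathbf Z}\lambda(\mathbf Z)\,w(\mathbf Z)\,e^{(h-C_r)\ell+JL/6}\le e^{3\epsilon rT}.$$

*Proof.* Condition on regular true paths, and fix $\mathbf Z$ and $t$. Let $j=|O_t|$, and select one row of $\mathbf Z$ at each state of $O_t$. By exchangeability, $q_t(\sigma(\mathbf Z_t))/q_t(\sigma(O_t))$ is the probability of drawing the symbols of the other $r-j$ rows from the symbols of the $M-j$ true states that $\mathbf Z$ misses. The missed symbols are uniform and independent of $\sigma(\mathbf Z_t)$, so this ratio has mean $k^{j-r}$. The layers are independent, so $E_\sigma[w(\mathbf Z)e^{-\iota(O)}]=1$.

By (3) and Markov's inequality, whp
$$\sum_{\mathbf Z}\lambda(\mathbf Z)\,w(\mathbf Z)\,e^{-\iota(O)+(h-\epsilon)\ell+JL/4}\le e^{\epsilon rT}.$$
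Now apply (4), using $J(O)\le J$ and $\ell\le rT$. ∎

Finally, divide time into *blocks* of length between $L$ and $2L$. A true path is *alone* at time $t$ if no other true path has its symbol. Given disjoint paths, this has probability $(1-1/k)^{M-1}\ge e^{-2A}$, independently over $t$. By Chernoff's bound, whp every true path is alone at least $e^{-2A}L/2$ times in every block.

## 3 Fractional Path Problem

### 3.1 Recovery Below the Threshold

**Theorem 1.** *Assume (A1)–(A3), and let $1\le r\le M$. If $h\le C_r-\gamma$, then whp every competitive solution of $\mathrm{RELAX}_r$ has overlap $1-o(1)$.*

*Proof.* Let $\pi$ be competitive. By typicality, $E_\pi\log\lambda\ge-rT(h+\epsilon)$. The constraints determine $E_\pi\log w$, so it equals $E_{\pi^*}\log w$. This is an average of $\iota(O)$ over unions of $r$ whole true paths, and is at least $rT(C_r-2\epsilon)$ by Lemma 2.

The bound in Lemma 3 applies to each term of the sum. Taking logarithms and averaging over $\pi$ gives
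$$(C_r-h)\big(rT-E_\pi\ell\big)+\frac L6E_\pi J\le6\epsilon rT.$$
Hence a random row of $\mathbf Z$ has, in expectation, at least $T-O(\epsilon T)$ true states and only $O(\epsilon T/L)$ runs. The total flow on true edges is therefore at least $T-O(\epsilon T)$.

It remains to show that this flow is shared evenly among the true paths. Let $m_i(t)$ be the flow through $y_{it}$. It changes only where runs begin or end, so
$$\sum_{i,t}|m_i(t+1)-m_i(t)|=O(\epsilon T/L).$$
Whenever path $i$ is alone, the constraints force $m_i(t)\le1/M$. This happens in every block, so
$$\sum_{i,t}\big(m_i(t)-1/M\big)^+\le2L\cdot O(\epsilon T/L)=O(\epsilon T).$$
Capping each true edge at its true flow $1/M$ thus loses $O(\epsilon T)$. The overlap is $1-O(\epsilon)$, and $\epsilon$ is arbitrary. ∎

### 3.2 Exact Recovery

The ends of a path are hard to determine, because little evidence lies beyond them. If they are supplied, the LP makes no errors at all.

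**Theorem 2.** *Assume (A1)–(A3) and $h\le C_1-\gamma$. Suppose the observer also learns which states are occupied at times $1$ and $T$, and requires flow $1/M$ through each. Then whp the true solution is the unique optimum of the fractional path problem.*

*Proof.* Give each observed symbol the *price* $\phi_t(\alpha)=\log(kq_t(\alpha))$. For $t\ge2$, define the *gain* of step $t$ of a path as $\phi_t(\sigma(z_t))-c(z_{t-1},z_t)$. The constraints fix the expected first-step cost and the total price. So for any prices, minimizing cost is the same as maximizing expected total gain.

Put $g=C_1-h\geq\gamma$. By Lemma 2 and typicality, any $n\le2L$ consecutive steps of a true path gain $gn+O(\epsilon L)$. For each true path and each block, adjust the prices of its symbols at the times when it is alone, so that its average gain in the block becomes exactly $g$. Each price changes by $O(\epsilon)$, and no other true path is affected. Now every true path gains exactly $g(T-1)$, and any $n$ consecutive steps of it gain $gn+O(\epsilon L)$.

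A *detour* is a segment between two true states that has no true state in its interior and is not a true edge. Multiply its probability by $\prod kq_t(\sigma(z_t))$ over its interior. This product has mean one given the true symbols. The sum over all detours therefore has mean at most the total link weight, which is at most $2M^2T^2e^{-L/2}$. So whp every detour has gain at most $-L/3+\log k\le-L/4$ under the original prices. Under the adjusted prices, a detour of $n$ steps gains at most $O(\epsilon)n-L/4\le gn-L/4$.

A path with true endpoints and $j\ge1$ detours consequently gains at most
$$g(T-1)+(j+1)\,O(\epsilon L)-jL/4<g(T-1).$$
Every optimum therefore uses only true paths, and the constraints at time $1$ fix their weights. ∎

### 3.3 False Solutions Above the Threshold

**Theorem 3.** *Assume (A1)–(A3) and $r\log(MT)=o(L)$, which includes every fixed $r\le M$. If $h\ge C_r+\gamma$, then whp $\mathrm{RELAX}_r$ has a competitive solution that visits no true state.*

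When all paths are equally probable, as for the non-backtracking walk, this solution is optimal.

*Proof.* We find cheap false paths, weight them so that they nearly satisfy the constraints, and then remove the error.

Choose $\delta\ge1/(MT)$ such that $M\delta\to0$ and a path is atypical with probability $o(\delta)$. Let $c_0$ be the least number with $\Pr[c(Y)\le c_0]\ge\delta$. Whp the true paths are regular and all cost at least $c_0$. Fix such true paths.

Let $\mathcal G$ be the set of regular $r$-row matrices that visit no true state and whose rows each cost at most $c_0$. Lemma 1 gives
$$\lambda(\mathcal G)\ge(\delta/2)^r-3M^2T^2e^{-L/2}-2e^{-L/4}=e^{-o(L)}.$$
It suffices to find a feasible distribution on $\mathcal G$.

On arrays $\mathbf a\in\Sigma^{r\times T}$, let $Q(\mathbf a)=\prod_tq_t(\mathbf a_t)$. Call $\mathbf a$ *tame* if every set $O$ of its positions satisfies (4), with $\iota(O)$ computed from the entries of $\mathbf a$. Given the counts, the symbols of the first $r$ true paths have law $Q$. By Lemma 2 and Markov's inequality, whp $Q(\text{not tame})\le e^{-\kappa L/2}$. Fix true symbols with this property. The symbols of all other states remain independent and uniform.

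Define a random measure on $\mathcal G$ by
$$\mu(\mathbf Z)=\frac{\lambda(\mathbf Z)}{\lambda(\mathcal G)}F_{\mathbf Z},\qquad F_{\mathbf Z}=w(\mathbf Z)\,\mathbf 1[\sigma(\mathbf Z)\text{ is tame}].$$
For a set $B$ of arrays, let $\mu(B)$ be the mass of matrices with $\sigma(\mathbf Z)\in B$. Its mean is $Q(B\cap\text{tame})$.

Disjoint matrices contribute nothing to the variance. Suppose $\mathbf Z'$ meets $\mathbf Z$ in the set $O$, and measure $\ell$ and $J$ relative to $\mathbf Z$. Given the symbols on $O$, the variables $F_{\mathbf Z}$ and $F_{\mathbf Z'}$ are independent. The conditional mean of $F_{\mathbf Z}$ is at most $e^{\iota(O)}$, and is zero unless (4) holds. Since $EF_{\mathbf Z'}\le1$,
$$E[F_{\mathbf Z}F_{\mathbf Z'}]\le e^{(C_r+\epsilon)\ell+\epsilon JL}\le e^{(h-\epsilon)\ell+JL/8}.$$
By (3), $\operatorname{Var}\mu(B)\le2e^{-L/8}/\lambda(\mathcal G)\le e^{-L/9}$.

Only $e^{o(L)}$ sets $B$ are defined by fixing one or two columns. By Chebyshev's inequality there is a constant $\kappa'>0$ such that whp all of them satisfy
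$$|\mu(B)-Q(B)|\le e^{-\kappa'L}.\tag5$$
In particular $\mu\ne0$.

Suppose no distribution on the support of $\mu$ is feasible. A separating hyperplane then gives functions $\phi_t$ on the supports of the $q_t$, each of mean zero under $q_t$, such that $\Phi(\mathbf a)=\sum_t\phi_t(\mathbf a_t)$ is negative on every array charged by $\mu$. Scale them so that their largest absolute value is one. Positive values of $q_t$ are at least $M^{-r}$, so some entry has $\phi_\tau(\boldsymbol\alpha)\ge M^{-r}$.

The columns are independent under $Q$, so
$$E_Q[\Phi;\ \mathbf a_\tau=\boldsymbol\alpha]=q_\tau(\boldsymbol\alpha)\phi_\tau(\boldsymbol\alpha)\ge M^{-2r}.$$
The same integral under $\mu$ is nonpositive. But by (5) the two differ by at most $Tk^re^{-\kappa'L}=o(M^{-2r})$, a contradiction. ∎

## 4 Multiple Path Problem

### 4.1 The Information Limit

Theorem 1 with $r=M$ shows that the multiple path problem succeeds below $C_M=H_M/M$. No estimator, and no choice of output map, extends almost complete recovery beyond this value.

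**Theorem 4.** *Assume (A1)–(A3) and $h\ge C_M+\gamma$.*

*(a) Every unit flow $x$ computed from $\sigma$ and the counts has $E\operatorname{ov}(x)=o(1)$.*

*(b) If $\sigma$ is instead an arbitrary map into $\Sigma$, then $E\operatorname{ov}(x)\le\sqrt{C_M/h}+o(1)$, even when the states at times $1$ and $T$ are revealed.*

*Proof.* Let $\mathbf Z$ be a sample from the posterior of $\mathbf Y$, and let $\xi_v$ be the posterior probability that $v$ is a true state. Then $E\ell=E\sum_v\xi_v^2$. Let $m_v$ be the flow of $x$ through $v$, capped at $1/M$, so that $\sum_vm_v^2\le T/M$. When the true paths are disjoint, $(T-1)\operatorname{ov}(x)$ is at most the sum of $m_v$ over true states. That sum has mean $E\sum_v\xi_vm_v$, so Cauchy–Schwarz gives
$$E\operatorname{ov}(x)\le\sqrt{E\ell/(MT)}+o(1).\tag6$$

(a) For $r=M$, the weight $w(\mathbf Z)$ equals $1/\prod_tP_M(N_t)$ if $\mathbf Z$ reproduces the counts, and zero otherwise. The posterior is therefore $\lambda w/\Lambda$, where $\Lambda=\Pr[N\mid\sigma]/\prod_tP_M(N_t)$. Summing over $N$ shows that $\Pr[\Lambda\le\delta]\le\delta$ for all $\delta$. So whp $\Lambda\ge e^{-\epsilon MT}$, and by Lemma 3 the posterior mean of $e^{\gamma\ell}$ is at most $e^{4\epsilon MT}$. Jensen's inequality gives $E\ell=O(\epsilon MT)$. Now use (6).

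(b) Each $N_t$ is multinomial, and multinomial entropy is largest for uniform cell probabilities [13]. By data processing,
$$I(\mathbf Y;\mathbf Z)\le TH_M+2M\log|V|=MT(C_M+o(1)).$$
Let $F=(h-\epsilon)\,\ell\cdot\mathbf 1[\mathbf Y\text{ regular}]$. If $\mathbf Y$ and $\mathbf Z$ were independent, (3) would give $Ee^F\le2$. The variational inequality for relative entropy yields $EF\le I(\mathbf Y;\mathbf Z)+\log2$. Hence $E\ell\le MT(C_M/h+o(1))$, and (6) applies. ∎

### 4.2 Evidence of Hardness

Can an efficient method succeed between $C_1$ and $C_M$? Consider the task of telling real data from a *null model*, in which the $N_t$ are independent draws from $P_M$, independent of $\sigma$. Under the null, $\sum_{\mathbf Z}\lambda w$ has mean one, so whp every collection reproducing the counts costs at least $(C_M-o(1))MT$. Solving the multiple path problem would therefore distinguish the two models whenever $h\le C_M-\gamma$.

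Say that $f(\sigma,N)$ has *degree at most $D$* if it is a sum of terms, each depending arbitrarily on the counts and on at most $D$ values of $\sigma$. Degree of order $\log|V|$ is a customary proxy for polynomial time [10, 11]. The subscript $0$ refers to the null model.

**Theorem 5.** *Assume (A1)–(A3) and $h\ge C_r+\gamma$ for some $r\le M$. There is an event $\mathcal E$ of probability $1-o(1)$ such that, uniformly over $f$ of degree at most $D=rL/(8\log(kMT))$,*
$$\big|E[f\mid\mathcal E]-E_0f\big|\le o(1)\sqrt{\operatorname{Var}_0f}.$$
*In particular, if $h\ge C_1+\gamma$, this holds for all $f$ of degree at most $M$.*

*Proof.* Let $\mathcal E$ be the event that $\mathbf Y$ is regular and the conclusion of Lemma 2 holds. Restricted to $\mathcal E$, the law of $(\sigma,N)$ has density $G=E_{\mathbf Y}G_{\mathbf Y}$ with respect to the null, where $G_{\mathbf Y}=\mathbf 1_{\mathcal E}\,w(\mathbf Y)$.

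With $N$ held fixed, take the orthogonal (Efron–Stein) decomposition $G_{\mathbf Y}=\sum_SG_{\mathbf Y,S}$ over sets $S$ of states. Only subsets of $\mathbf Y$ occur. Let $\Pi$ be the projection onto degree at most $D$. Take an independent copy $\mathbf Y'$, meeting $\mathbf Y$ in $O$ with $J$ runs. Then
$$\|\Pi G\|^2=E_{\mathbf Y,\mathbf Y'}\!\!\sum_{S\subseteq O,\,|S|\le D}\!\!\langle G_{\mathbf Y,S},G_{\mathbf Y',S}\rangle\ \le\ E_{\mathbf Y,\mathbf Y'}\!\!\sum_{S\subseteq O,\,|S|\le D}\!\!\|G_{\mathbf Y,S}\|^2,$$
by symmetry and $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$. Only regular $\mathbf Y$ contribute.

For any set $S$ of states of $\mathbf Y$, put $G^S=E_0[G_{\mathbf Y}\mid N,\sigma|_S]$. It has mean at most one and satisfies $0\le G^S\le e^{\iota(S)}\le k^{|S|}$. It vanishes unless $\iota(S)$ obeys Lemma 2. We bound the inner sum in two cases.

- If $J\le r$, then every $|O_t|\le r$. By (4), the sum is at most $\|G^O\|^2\le e^{(h-\epsilon)\ell+JL/8}$. This bound equals one when $J=0$.
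- If $J>r$, use $\|G_{\mathbf Y,S}\|^2\le\|G^S\|^2\le k^{|S|}$. The sum is at most $2(kMT)^D\le2e^{JL/8}$.

By (3), $\|\Pi G\|^2\le1+4e^{-L/8}$. Since $E_0G=\Pr[\mathcal E]=1-o(1)$, we get $\|\Pi G/\Pr[\mathcal E]-1\|=o(1)$. Cauchy–Schwarz proves the first claim.

For the second, take $r=\lceil(1-e^{-\gamma/2})M\rceil$. Then $h\ge C_r+\gamma/2$ by (2), and $D\ge M$ for large $L$ by (A3). ∎

### 4.3 An Efficient Special Case

Theorem 5 concerns an observer who does not know where the paths begin. With that knowledge the gap can disappear.

Call a chain *staggered* if it models flights of $W$ steps with unsynchronized departures. Each state carries a phase modulo $W$, which is uniform at time $1$ and never changes. A state in layer $t$ has $d$ equally likely successors if $t$ is congruent to its phase, and one successor otherwise. We require $\log d=(h+o(1))W$, $\log(MT)=o(W)$ and $W=o(L)$.

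**Theorem 6.** *Assume (A1)–(A3) for a staggered chain, with $M\to\infty$ and the states at time $1$ revealed. If $h\le C_M-\gamma$, a polynomial-time algorithm whp recovers every true path exactly through time $T-W$.*

*Proof.* Process the departures at times $t\le T-W$ chronologically, breaking ties in a fixed order. Each path is known up to its next unprocessed departure. For a departure at time $t$, subtract from $N_{t+j}$ the symbols of all paths already known at that time. This leaves counts $R_j$ with total $m_j$, for $1\le j\le W$. Among the $d$ possible flights $\mathbf z$, choose the one maximizing the score
$$\prod_{j=1}^W\frac{k\,R_j(\sigma(z_{t+j}))}{m_j}.$$

It suffices to analyze the scores computed when all earlier choices are correct. Condition on regular true paths. A wrong flight has probability $1/d>e^{-L/2}$, so by the bound on link weights it contains no true state. Its score therefore has mean one. By a union bound, whp all of the at most $MTd$ wrong scores are below $e^{(h+\epsilon)W}$.

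The log score of a true flight is a sum of independent terms with means $\Delta_{m_j}$. By (7) in the appendix and a union bound, whp it is at least $\sum_j\Delta_{m_j}-\epsilon W$ for every departure.

A path is unknown at time $t+j$ only if it departs during $[t,t+j-1]$. Uniform convergence of the empirical distribution of phases gives, whp, $m_j\le M(j/W+\delta)$ for all departures and all $j$, where $\delta=o(1)$. Write $\Delta(u)=\Delta_{\lceil uM\rceil}$ on $(0,1]$. This function is nonnegative and nonincreasing, its integral is $C_M$, and by (1) it is at most $\log(A/u)+A$. Hence
$$\frac1W\sum_j\Delta_{m_j}\ge\int_{\delta+1/W}^1\Delta(u)\,du=C_M-o(1).$$
For small $\epsilon$, every true flight has the highest score. ∎

By Theorem 4(b), the threshold in Theorem 6 is optimal.

## 5 Demonstration

Let $k\to\infty$ with $M/k\to\rho$, and let $X$ be Poisson with mean $\rho$ and entropy $H(X)$. From (1),
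$$C_1\to E\log\frac{1+X}\rho,\qquad C_M\to\frac{H(X)}\rho.$$
Setting each limit equal to $h$ gives the critical number of paths per output symbol.

| Entropy rate $h$ | Fractional path problem | Multiple path problem |
|---|---|---|
| $\log2$ | 0.81 | 2.70 |
| $0.1$ | 5.2 | 31.4 |
| $0.01$ | 50 | 447 |
| $h\to0$ | $\sim1/(2h)$ | $\sim\log(1/h)/(2h)$ |
| $h\to\infty$ | $\sim e^{-h}$ | $\sim e^{1-h}$ |

Neither column depends on the number of states. Relaxing the integer program loses a factor of about $e$ in population for erratic paths, and an unbounded factor as the paths become more predictable.

The results have limits. They assume exact counts and separation, so they do not cover the grid model with estimated marginals used for hummingbirds in [1]. For unequal path probabilities, Theorem 3 shows that the objective does not prefer the truth, but it does not locate the optimum. Theorem 5 is a lower bound for low-degree tests, and hardness for all polynomial-time algorithms remains open.

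## A Concentration of Information

Take $m\le M$ independent uniform symbols and mark $j$ of them. Let $U$ and $R$ be the counts of the marked and unmarked symbols, and let $q$ be the probability of drawing the marked sequence without replacement. Then
$$I:=\log(k^jq)=\log\frac{P_{m-j}(R)}{P_m(U+R)}=\log\frac{k^j(m-j)!}{m!}+\sum_\alpha g_\alpha,\qquad g_\alpha=\log\frac{(U_\alpha+R_\alpha)!}{R_\alpha!}.$$
In particular $EI=H_m-H_{m-j}$. We claim that, for a constant $b$ depending only on $A$,
$$Ee^{\theta(I-EI)}\le e^{b\theta^2j}\qquad\text{for }|\theta|\le1/4.\tag7$$

Multinomial vectors are negatively associated, and so are unions of independent ones. For such variables, the mean of a product of nonnegative functions of disjoint coordinates, all monotone in the same direction, is at most the product of the means [14]. Each $g_\alpha$ is nondecreasing in $U_\alpha$ and $R_\alpha$. So $Ee^{\theta\sum g_\alpha}\le\prod_\alpha Ee^{\theta g_\alpha}$ for either sign of $\theta$.

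We have $g_\alpha\ge0$, with equality if $U_\alpha=0$, and $e^{g_\alpha}\le U_\alpha!\,2^{U_\alpha+R_\alpha}$. Also $\Pr[U_\alpha=u]\le(j/k)^u/u!$ and $E2^{R_\alpha/2}\le e^A$. Since $j/k\le A$,
$$E[e^{g_\alpha/2};\ U_\alpha\ge1]\le e^A\sum_{u\ge1}\frac{(\sqrt2\,j/k)^u}{\sqrt{u!}}\le b_0\frac jk$$
for some $b_0=b_0(A)$. For $g\ge0$ and $|\theta|\le1/4$,
$$e^{\theta g}\le1+\theta g+\tfrac12\theta^2g^2e^{g/4}\le1+\theta g+16\theta^2e^{g/2}\,\mathbf 1[g>0].$$
Thus $Ee^{\theta g_\alpha}\le\exp(\theta Eg_\alpha+16b_0\theta^2j/k)$. Multiplying over $\alpha$ proves (7).

*Proof of Lemma 2.* The layers are independent. Apply (7) in each layer with $m=M$ and $j=|O_t|$, and take $\theta=\min(1/4,\epsilon/b)$. A fixed set $O$ with $J(O)=J$ violates the lemma with probability at most
$$2\exp\big(b\theta^2|O|-\theta\epsilon(|O|+JL)\big)\le2e^{-\theta\epsilon JL}.$$
There are at most $(MT^2)^J$ such sets, and the empty set is trivial. Since $\log(MT)=o(L)$, the sum over $J\ge1$ is at most $e^{-\theta\epsilon L/2}$ for large $L$. ∎
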